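# What Does It Cost to Compile LoRA into a Prefix? Sharp Slot–Norm Laws for Frozen Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

If a prefix can imitate a low-rank value adapter, how many slots does it need, and how large must their values be? Mondal and Shihab (2026) showed that, under affine query exposure, $2r$ slots with values of norm $O(\epsilon^{-3/2})$ reproduce a rank-$r$ update to error $\epsilon$. We prove that the optimal cost depends on whether the query also determines the *frozen* value. First, if it does not, $r+1$ slots are the minimum, and with $m>r$ slots the least value norm is $\Theta(\epsilon^{-1-1/\lfloor m/r\rfloor})$. With unlimited slots it is $\Theta(\epsilon^{-1}\log\log(1/\epsilon))$. Second, if it does, bounded values suffice. Except for scalar contractions, a large value cap $V\le1/\epsilon$ then costs $\Theta((\log(1/\epsilon)/\log V)^R)$ slots, where $R$ is the rank of the whole adapted value map, even for a rank-one adapter. Third, on the benchmark head of the earlier work, the optimal norm with $2r$ slots is $\Theta(\epsilon^{-1/2})$ for every $r\ge2$. The results concern one head, and every lower bound allows arbitrary keys.

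## 1 Introduction

Replacing a LoRA adapter (Hu et al., 2022) by a prefix (Li and Liang, 2021) spends two resources: slots and numerical range. The signed construction of Mondal and Shihab (2026) uses few slots and a very large range. At rank two and tolerance $10^{-6}$, its four values have norms of about $7\times10^9$. Its authors claim neither a minimal slot count nor a lower bound on norms. We ask at what rate one resource can be exchanged for the other.

Two effects enlarge the values. Exponentials must nearly cancel to produce a linear function. Also, the prefix must take little attention if it is to leave the frozen output intact. The second effect is avoidable when the prefix can rebuild the frozen output from the query, but it then has to rebuild all of it. This distinction decides the cost. Our contributions are:

- **Hidden values.** When the query does not determine the frozen value, we find the order of the optimal norm at every fixed length and at unlimited length. The signed construction is optimal for $2r\le m<3r$. Sharp precision floors follow (Section 4).
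- **Visible values.** When the query determines the frozen value, we find the order of the optimal length, uniformly in the tolerance and the cap. The main tool is an explicit lower bound for approximating the identity by softmax attention (Section 5).
- **Exact exponents on the benchmark.** On the head used to test the signed construction, norm $O(\epsilon^{-1/(2j)})$ costs $\Theta_j(r^j)$ slots. In the example above, four values of norm at most $2001$ suffice (Section 6).

## 2 Related work

Petrov et al. (2024) showed that a prefix mixes the frozen output with a function of the query. Mondal and Shihab (2026) turned this into tests for a prescribed adapter. We use their interface and exposure assumption, their observation that scalar contractions compile, and their device of pairing small mass with large values. Gupta et al. (2026) compare prefixes and LoRA at a fixed context. Liberty et al. (2026) and Haverbeck et al. (2026) bound compressed cache sizes in worst-case or minimax terms. Usami et al. (2026) prove an exponential slot bound for a fixed sum of sigmoids, under exact equality or approximation on all of $\mathbb R^d$. Our bounds concern approximation on a bounded domain, and they hold for each individual target.

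Our constructions draw on classical tools. Finite-difference formulas of order $k$ with about $kr$ nodes are standard, as is their balance between truncation and noise (Berahas et al., 2026). Attention over Gaussian tokens is affine in the query (Castin et al., 2025), and we discretize this identity by Gauss–Hermite quadrature. Thinning product formulas by codes is an idea of Kuperberg (2006).

Two of our lower bounds have exact algebraic precedents. Exact gradient formulas correspond to simultaneous Waring decompositions, whose lower bounds also divide by a linear form (Carlini and Ventura, 2017). The dimension count in Theorem 4 parallels the cubature bound of Stroud (1971). Here we need quantitative versions that tolerate error and keys at arbitrary scales.

## 3 The interface and its two resources

Consider a frozen head on one-token inputs $x$ from a compact convex set $\mathcal K$. Its query is $q=W^Qx$ and its value is $W^Vx$. The adapter is $\Delta=BA$, and the target is $Tx$, where $T=W^V+\Delta$. Set
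$$L=\operatorname{span}(\mathcal K-\mathcal K),\qquad r=\dim\Delta L\ge1,\qquad R=\dim TL.$$

**Assumption 1 (Affine query exposure; Mondal and Shihab, 2026).** On $\mathcal K$, the self-score is a constant $s_0$, and the constant $1$ and the coordinates of $Ax$ are linear functions of $q$.

We assume this throughout. A slot $(\kappa_t,\nu_t)$ has relative logit $\lambda_t(x)=q^\top\kappa_t/\sqrt{d_k}-s_0$, which can be any affine function of $q$. A prefix $S$ produces
$$h_S(x)=\frac{W^Vx+b(x)}{1+a(x)},\qquad a=\sum_{t=1}^m e^{\lambda_t},\qquad b=\sum_{t=1}^m e^{\lambda_t}\nu_t.$$
Its error is $\sup_{\mathcal K}\|h_S(x)-Tx\|$, in the Euclidean norm. The residual satisfies
$$(1+a)(h_S-Tx)=b-\Delta x-a\,Tx.\tag{1}$$

Let $V_m(\epsilon)$ be the infimum of $\max_t\|\nu_t\|$ over prefixes with at most $m$ slots and error at most $\epsilon$. Write $V_\infty(\epsilon)$ when any finite length is allowed. Let $m_*(\epsilon,V)$ be the least length of a nonempty prefix with error at most $\epsilon$ and values of norm at most $V$. Constants may depend on the head, adapter and domain, and on $m$ when it is fixed.

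The frozen value is **hidden** if some $y\in L$ has $W^Qy=0$ and $W^Vy\ne0$. Otherwise it is **visible**, and $Tx$ is an affine function of $q$ on $\mathcal K$.

The target is a **contraction** if $Tx=tW^Vx+c$ on $\mathcal K$ for some $0\le t<1$. Contractions are visible, and they need only one slot, with value $c/(1-t)$ and constant mass $(1-t)/t$. For $t=0$, take the mass sufficiently large.

## 4 Hidden values force large norms

We first treat heads whose frozen output the prefix cannot rebuild.

**Theorem 2 (Slot–norm law).** Suppose the frozen value is hidden. As $\epsilon\to0$:

(a) If $m\le r$, then $V_m(\epsilon)=\infty$ for all small $\epsilon$.

(b) If $m\ge r+1$ is fixed, then $V_m(\epsilon)=\Theta\big(\epsilon^{-1-1/\lfloor m/r\rfloor}\big)$.

(c) $V_\infty(\epsilon)=\Theta\big(\epsilon^{-1}\log\log(1/\epsilon)\big)$.

Parts (a) and (b) also hold for visible values if $m+\operatorname{rank}\Delta<\dim W^VL$.

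*Proof sketch.* The prefix mass must be $O(\epsilon)$, so $b$ is an exponential sum approximating $\Delta x$. Let $k=\lfloor m/r\rfloor$. Since $m<(k+1)r$, a dimension count gives a differential operator of order at most $k+1$ that nearly annihilates every exponential but not the target. This forces cancellation of order $\epsilon^{-1/k}$, which finite differences attain. At unlimited length, analytic continuation into a strip still forces cancellation of order $\log\log(1/\epsilon)$. An analytic cutoff attains that order (Appendix A).

Slots therefore improve the exponent only in batches of $r$. The exponent is $2$ for $r<m<2r$, then $3/2$ for $2r\le m<3r$, then $4/3$, and so on.

The same cancellation limits precision. A *$u$-perturbation* multiplies each prefix value by a factor in $[1-u,1+u]$ and shifts each prefix logit by at most $u$.

**Corollary 3 (Precision floor).** Suppose the frozen value is hidden, and let $u\to0$. With at most $m>r$ slots, the optimal worst-case error under $u$-perturbations is $\Theta(u^{k/(k+1)})$, where $k=\lfloor m/r\rfloor$. With unlimited slots it is $\Theta(u\log\log(1/u))$.

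*Proof sketch.* Perturbations with suitable signs turn cancellation $\Lambda$ into error of order $u\Lambda$ (Appendix A.4).

In this model, no choice of $2r$ slots improves on the order $u^{2/3}$.

## 5 Visible values trade norm for length

A prefix that takes substantial attention must generate a linear map through its own softmax. The following bound does not need Assumption 1.

**Theorem 4 (Softmax approximation of the identity).** Let $F(z)=\sum_{t=1}^M\pi_t(z)\nu_t$, where $\pi(z)$ is the softmax of $M$ affine functions on $\mathbb R^R$. Suppose $\|\nu_t\|_\infty\le V$ with $V\ge1$, and $\|F(z)-z\|_\infty\le\epsilon$ on $[0,1]^R$. If $D\ge1$ is an integer and $M<n:=\binom{R+D}{D}$, then
$$\epsilon\ \ge\ n^{-4}\,326^{-2D}\,V^{-(2D-2)}.$$

*Proof sketch.* The normalized geometric mean of $\pi(z)$ and $\pi(z')$ is $\pi((z+z')/2)$. It follows that a linear dependence among the vectors $\sqrt{\pi(z)}$ nearly survives multiplication of its coefficients by $e^{s^\top z}$. A combination of such multipliers isolates one unit vector, which cannot be small (Appendix B).

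**Theorem 5 (Length under a value cap).** Suppose the frozen value is visible and the target is not a contraction. There is $V_0$ such that, for all $V\ge V_0$ and $0<\epsilon<1$,
$$\frac1{R!}\Big(\frac\Gamma{28}\Big)^R\ \le\ m_*(\epsilon,V)\ \le\ (\Gamma+2)^R,\qquad \Gamma=\frac{\log(1/\epsilon)}{\log V}.$$

*Proof sketch.* A product of Gauss–Hermite rules gives the upper bound. Theorem 4 does not give the lower bound directly, because the content token has a varying value. We remove that token by a high-order finite difference of (1). A moment inequality shows that enough prefix mass survives, unless the target is a contraction. Theorem 4 applies to the surviving slots (Appendix C).

Theorems 2 and 5 show that bounded values achieve every tolerance exactly when the frozen value is visible. Under a fixed cap, the exponent is the rank $R$ of $W^V+\Delta$ on $L$, however small the rank of $\Delta$ is.

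## 6 Exact exponents on the benchmark head

The construction experiment of Mondal and Shihab (2026) uses
$$x=(1,z),\quad z\in[-1,1]^r,\quad W^Q=I,\quad W^K=0,\quad W^Vx=v_0,\quad \Delta x=Bz,$$
with $B$ injective. The frozen value is constant and hence visible.

**Theorem 6 (Benchmark exponents).** On this head, as $\epsilon\to0$:

(a) $V_m(\epsilon)=\Theta(\epsilon^{-1/(2m)})$ if $r=1$ and $m\ge2$.

(b) $V_m(\epsilon)=\Theta(\epsilon^{-1/2})$ if $2r\le m\le\binom{r+2}2-2$.

(c) $V_m(\epsilon)=\Theta(\epsilon^{-1/(2j)})$ if $j\ge1$ and $2(2jr)^j\le m\le\binom{r+j+1}{j+1}-2$.

For fixed $j$ and $r\to\infty$, the least $m$ with $V_m(\epsilon)=O(\epsilon^{-1/(2j)})$ is $\Theta_j(r^j)$.

*Proof sketch.* Theorem 4 gives the lower bounds, with the content token counted as one more slot. The constructions use divided differences, signed pairs, and signs with limited independence (Appendix D).

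For example, take $r=2$ and $\|v_0\|=\|B\|_{\rm op}=1$. The four logits $15\pm10^{-3}z_i$, with values $v_0\pm2000B_{:i}$, give uniform error below $10^{-6}$ in exact arithmetic. The earlier construction has a reported mean maximum norm of $7.28\times10^9$ at this tolerance.

## 7 Limitations

The constructions inherit the one-token inputs, constant self-score and exposure of Assumption 1, and their logit intercepts are uncapped. The lower bounds extend to any domain containing those inputs, but they concern one head rather than a network. Constants depend on the ranks. Theorem 6 leaves the exact exponent open outside its stated ranges. Corollary 3 treats worst-case perturbations, so it does not predict the error of a particular floating-point kernel.

## 8 Discussion and Conclusion

Exposure of the adapter's coordinates makes compilation possible, and exposure of the frozen value determines its cost. The exponent $3/2$ of the signed construction is optimal at its length for every hidden head. On the benchmark head with $r\ge2$, the optimal exponent is $1/2$. Adding one input coordinate that changes the value but not the query moves the benchmark from the second case to the first. The corresponding laws for varying self-scores and longer inputs remain open.

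---

The appendices use two coordinate systems for a map $H\in\{\Delta,T\}$ with $p=\dim HL$.

- **Outer coordinates** serve the constructions. Write $Hx=b_0+\sum_{i\le p}b_iz_i(x)$, where each $z_i$ is an affine function of $Hx$ and $|z_i|\le1$ on $\mathcal K$. The $z_i$ are affine in $q$ if $H=\Delta$ or the frozen value is visible.
- **Inner coordinates** serve the lower bounds. Choose an affine map $x(z)$ from $[-1,1]^p$ into the relative interior of $\mathcal K$, and a matrix $G$, such that $GHx(z)=z+z_0$ for some $z_0$.

## A Proofs for hidden values

An exponential sum $N(z)=\sum_tc_te^{\theta_t^\top z}$ with vector coefficients has *size*
$$\max_{z\in[-1,1]^r}\sum_t\|c_t\|e^{\theta_t^\top z}.$$

### A.1 Lower bounds on cancellation

**Lemma 7.** Let $N$ have $m$ terms and size $\Lambda$, and suppose $\|N(z)-z-z_0\|\le\epsilon<1$ on $[-1,1]^r$.

(a) If $\epsilon$ is below a threshold depending only on $r$, then $m\ge r+1$.

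(b) $\epsilon(1+\Lambda)^k\ge c(m,r)>0$, where $k=\lfloor m/r\rfloor$.

(c) $\Lambda\ge\pi^{-1}\log\log(1/\epsilon)-\|z_0\|-2$.

*Proof.* (a) The span of the exponentials is translation invariant. It therefore contains $N_1,\dots,N_r$ and $2[N_1(z+e_1/2)-N_1(z)]$. On $[-\frac12,\frac12]^r$, these functions are within $4\epsilon$ of $z_1,\dots,z_r,1$. For small $\epsilon$ they are linearly independent.

(b) There are $c_0=c_0(m,r)\in(0,1]$ and a linear form $\ell$ of norm one with $|\ell(\theta_t)|\ge c_0\|\theta_t\|$ for all $t$. Indeed, a random form works with positive probability, by a union bound. Since $(k+1)r>m$, there are $g_0,\dots,g_k\in\mathbb R^r$, not all zero, such that
$$\sum_{i=0}^k\ell(\theta_t)^i\,g_i^\top\theta_t=0\qquad(1\le t\le m).\tag{2}$$
Put $s=c_0/[2(k+1)(1+\Lambda)]$. Choose $j$ maximizing $s^j\|g_j\|$, and scale so that $\|g_j\|=1$. Then $\|g_i\|\le s^{j-i}$ for all $i$. Define
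$$P(\theta)=\sum_{i=j}^k\ell(\theta)^{i-j}g_i^\top\theta.$$

If $|\ell(\theta_t)|\le s$, each summand of $P(\theta_t)$ has modulus at most $\|\theta_t\|\le s/c_0$. Otherwise, (2) gives
$$P(\theta_t)=-\sum_{i<j}\ell(\theta_t)^{i-j}g_i^\top\theta_t,$$
and each summand has modulus at most $(s/|\ell(\theta_t)|)^{j-i}\|\theta_t\|\le s/c_0$. In both cases $|P(\theta_t)|\le(k+1)s/c_0$. Hence $\|P(\partial)N\|\le\frac12$ on the cube, whereas $P(\partial)(z+z_0)=g_j$ has norm one.

Fix a smooth probability density $\varphi$ supported inside the cube. The coefficients of $P$ are $O(s^{-k})$, so integration by parts gives
$$\frac12\le\Big\|\int\varphi\,P(\partial)(N-z-z_0)\Big\|\le\epsilon\,\|P(-\partial)\varphi\|_{L^1}\le C\epsilon s^{-k}.$$

(c) Put $\Lambda'=\Lambda+\|z_0\|+1$. The entire function $f(w)=N_1(we_1)-z_{0,1}$ has modulus at most $\Lambda'$ on $|\operatorname{Re}w|\le1$. On the upper half of this strip, define
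$$g(w)=\frac{f(w)-w}{2(w+i\Lambda')}.$$
There $|w+i\Lambda'|\ge\max(|w|,\Lambda')$, so $|g|\le1$. Also $|g|\le\epsilon$ on $[-1,1]$, and $|g(2i\Lambda')|\ge1/6$. The subharmonic function
$$\log|g(x+iy)|+\log(1/\epsilon)\cos(\pi x/2)e^{-\pi y/2}$$
is bounded above and nonpositive on the boundary. By the Phragmén–Lindelöf principle it is nonpositive throughout. At $2i\Lambda'$ this gives $\log(1/\epsilon)e^{-\pi\Lambda'}\le\log6$, which implies (c). ∎

### A.2 Matching exponential sums

**Lemma 8.** Fix a vector-valued affine function on $[-1,1]^r$. As $\epsilon\to0$, it is uniformly within $O(\epsilon)$ of:

(a) a sum with at most $m$ terms and size $O(\epsilon^{-1/\lfloor m/r\rfloor})$, for each fixed $m>r$;

(b) a finite sum of size $O(\log\log(1/\epsilon))$.

*Proof.* (a) Let $k=\lfloor m/r\rfloor$ and $h=\epsilon^{1/k}$. For $k=1$, use the constant $1$ and the functions $(e^{hz_i}-1)/h$. These involve $r+1$ exponentials.

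For $k\ge2$, take the nodes
$$x_l=l\quad(1\le l<k),\qquad x_k=-\Big(\sum_{l<k}1/l\Big)^{-1}.\tag{3}$$
Their reciprocals sum to zero, so $\prod_l(x-x_l)$ has zero derivative at $0$. Let $L_l$ be their Lagrange basis. Then $P'(0)=\sum_lL_l'(0)P(x_l)$ for every polynomial $P$ of degree at most $k$. Taylor's theorem gives, for $|z|\le1$,
$$\frac1h\sum_lL_l'(0)e^{hx_lz}=z+O(h^k),\qquad \sum_lL_l(0)e^{hx_lz}=1+O(h^k).$$
Use the first formula on each axis and the second on the first axis. This involves $kr$ exponentials and has size $O(1/h)$.

(b) It suffices to approximate $x$ on $[-1,1]$. Put $\varrho=\log\log(1/\epsilon)\ge1$. For $w=x+iy$ with $|x|\le2$, define
$$\chi_\tau(w)=1-\exp\Big(-\frac{e^\tau}{\cos(w/2)}\Big),\qquad \chi=\frac1\varrho\int_\varrho^{2\varrho}\chi_\tau\,d\tau,\qquad f(w)=w\chi(w).$$
On $[-1,1]$ we have $|f(x)-x|\le\exp(-e^\varrho)=\epsilon$.

In the strip, $\operatorname{Re}\cos(w/2)\ge e^{|y|/2}/4$ and $|\tan(w/2)|\le2$. Also $|1-e^{-\zeta}|\le\min(2,|\zeta|)$ when $\operatorname{Re}\zeta\ge0$. Thus, for $\tau\le2\varrho$,
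$$|\chi_\tau|\le4\eta(y),\qquad \eta(y)=\min(1,e^{2\varrho-|y|/2}).$$
The identity $\partial_w\chi_\tau=\frac12\tan(w/2)\,\partial_\tau\chi_\tau$ gives
$$\chi'=\frac{\tan(w/2)}{2\varrho}(\chi_{2\varrho}-\chi_\varrho),\qquad |\chi'|\le8\eta/\varrho.$$
Consequently, on each vertical line in the strip, $\|f\|_{L^2}=O(\varrho^{3/2})$ and $\|f'\|_{L^2}=O(\varrho^{1/2})$.

Set
$$c(\theta)=\frac1{2\pi}\int f(x+iy)e^{-\theta(x+iy)}\,dy.$$
This is real by conjugate symmetry and independent of $x$ by Cauchy's theorem. Cauchy–Schwarz with weight $1+\varrho^2\theta^2$, followed by Plancherel's identity, gives
$$\int|c(\theta)|e^{\theta x}d\theta\le C\varrho^{-1/2}\big(\|f\|_{L^2}+\varrho\|f'\|_{L^2}\big)=O(\varrho).$$
Taking $x=\pm1$ shows that $\int|c|e^{|\theta|}=O(\varrho)$. Fourier inversion gives $f(x)=\int c(\theta)e^{\theta x}d\theta$. Truncating this integral and taking a fine Riemann sum yields the required finite sum. ∎

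### A.3 Proof of Theorem 2

*Upper bounds.* Apply Lemma 8 to $\Delta x$ in outer coordinates. This gives a sum of size $\Lambda$, whose coefficients $c_t$ we may take to be nonzero. Choose
$$\lambda_t=\log(\epsilon\|c_t\|/\Lambda)+\theta_t^\top z(x),\qquad \nu_t=\frac{\Lambda c_t}{\epsilon\|c_t\|}.$$
Then $a\le\epsilon$ and $b=\Delta x+O(\epsilon)$. By (1) the error is $O(\epsilon)$, and the values have norm $\Lambda/\epsilon$. Rescaling $\epsilon$ by a constant gives the upper bounds, for hidden and visible values alike.

*Lower bounds.* Consider a prefix with small error $\epsilon$ and values of norm at most $V$. Use inner coordinates for $\Delta$, and scale the hidden direction $y$ so that $x(z)\pm y\in\mathcal K$. These two inputs have the same query, so they share $a$, $b$ and $\Delta x$. Their residuals differ by $\frac{2a}{1+a}W^Vy$ up to sign. Therefore
$$a(x(z))\le C\epsilon\qquad\text{on the cube}.\tag{4}$$
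By (1), the sum $N(z)=Gb(x(z))$ is within $O(\epsilon)$ of $z+z_0$. By (4), its size is $O(\epsilon V)$. The three parts of Lemma 7 give the three lower bounds.

Now suppose instead that $m+\operatorname{rank}\Delta<\dim W^VL$. Some unit vector $w\in W^VL$ is orthogonal to all prefix values and to the range of $\Delta$. By (1),
$$\frac a{1+a}\,|w^\top W^Vx|\le\epsilon.$$
The gradient of $w^\top W^Vx$ along $L$ has norm at least $\varsigma$, the smallest positive singular value of $W^V|_L$. A fixed relative ball of radius $\rho$ in $\mathcal K$ therefore contains a ball of radius $\rho/4$ on which $|w^\top W^Vx|\ge\varsigma\rho/4$. Place a translate of a fixed small inner cube there. Then (4) holds with a constant independent of the prefix, and Lemma 7(a,b) applies as before. ∎

### A.4 Proof of Corollary 3

Let the worst-case error be $\epsilon$. For the lower bounds we may assume $\epsilon\le u^{1/4}$. The unperturbed prefix satisfies (4).

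Fix an input and an output coordinate $i$. Comparing the two perturbations with value factors $1\pm u\operatorname{sign}(\nu_{t,i})$ gives
$$u\sum_te^{\lambda_t}|\nu_{t,i}|\le(1+a)\epsilon.$$
Summing over $i$ shows that the sum $N$ of A.3 has size $O(\epsilon/u)$. Lemma 7 then gives $\epsilon/u\ge c\epsilon^{-1/k}$ at fixed length, and $\epsilon/u\ge c\log\log(1/\epsilon)$ at any length. These are the claimed lower bounds.

Conversely, a perturbation of the construction in A.3 changes $b$ by $O(u\Lambda)$ and keeps $a=O(\epsilon)$. Its error is thus $O(\epsilon+u\Lambda)$. Take $\epsilon=u^{k/(k+1)}$ at fixed length and $\epsilon=u$ at unlimited length. ∎

## B Proof of Theorem 4

**A midpoint identity.** Let $\psi(z)=(\sqrt{\pi_t(z)})_t$, a unit vector in $\mathbb R^M$. Because the logits are affine,
$$\psi_t(z)\psi_t(z')=\langle\psi(z),\psi(z')\rangle\,\pi_t(\bar z),\qquad\bar z=(z+z')/2.$$
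For $s\in\mathbb R^R$, put $\mathsf N_s=\operatorname{diag}(s^\top\nu_t)$ and
$$E_s(z,z')=s^\top(z+z')\langle\psi(z),\psi(z')\rangle-2\langle\psi(z),\mathsf N_s\psi(z')\rangle.$$
The identity gives $E_s=2\langle\psi(z),\psi(z')\rangle\,s^\top(\bar z-F(\bar z))$. Hence $|E_s|\le2\epsilon\|s\|_1$ for $z,z'\in[0,1]^R$.

**Interpolation.** Let $\mathcal P$ be the span of the $n$ functions $e^{\alpha^\top z/V}$ with $\alpha\in\mathbb N_0^R$ and $|\alpha|\le D$. Choose $z_1,\dots,z_n\in[0,1]^R$ maximizing the modulus of their evaluation determinant (Fekete points). By Cramer's rule, each Lagrange function $P=\sum_\alpha P_\alpha e^{\alpha^\top z/V}$ is bounded by one on $[0,1]^R$. We claim that
$$\sum_\alpha|P_\alpha|\le n(22V)^D.\tag{5}$$

To see this, change each coordinate $\zeta\in[0,1]$ to
$$y=\frac{2e^{\zeta/V}-1-e^{1/V}}{e^{1/V}-1}\in[-1,1].$$
Then $P$ is a polynomial of total degree at most $D$, bounded by one on $[-1,1]^R$. Its tensor Chebyshev expansion has $n$ coefficients, each of modulus at most $2^D$. As an exponential sum, $y$ has coefficient $\ell^1$ norm $1+4/(e^{1/V}-1)\le5V$. This norm is submultiplicative, so the three-term recurrence bounds the norm of the degree-$l$ Chebyshev polynomial of $y$ by $(11V)^l$. This proves (5).

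**Propagating a dependence.** Since $M<n$, there is $f\in\mathbb R^n$ with $\|f\|_1=1$ and $\sum_if_i\psi(z_i)=0$. Define
$$\Psi(s)=\sum_if_ie^{s^\top z_i}\psi(z_i).$$
Fix $s=\alpha/V$ with $|\alpha|\le D$, and let $\phi(\tau)=\|\Psi(\tau s)\|^2$. From $\Psi(0)=0$ we get $\phi(0)=0$ and $\sum_{i,j}f_if_jE_s(z_i,z_j)=0$. Therefore, for $0\le\tau\le1$,
$$\begin{aligned}\phi'(\tau)&=2\langle\Psi(\tau s),\mathsf N_s\Psi(\tau s)\rangle+\sum_{i,j}f_if_j\big(e^{\tau s^\top(z_i+z_j)}-1\big)E_s(z_i,z_j)\\&\le2D\phi(\tau)+4\epsilon(D/V)^2e^{2D}.\end{aligned}$$
Grönwall's inequality gives $\|\Psi(\alpha/V)\|\le2De^{2D}\sqrt\epsilon/V$.

Choose $i$ with $|f_i|\ge1/n$, and let $P$ be its Lagrange function. Then $\sum_\alpha P_\alpha\Psi(\alpha/V)=f_i\psi(z_i)$, so (5) yields
$$\frac1n\le n(22V)^D\cdot\frac{2De^{2D}\sqrt\epsilon}V.$$
The theorem follows from $2D\le2^D$ and $44e^2<326$. ∎

## C Proof of Theorem 5

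### C.1 Construction

For distinct real nodes $x_1,\dots,x_M$, let $\omega(x)=\prod_t(x-x_t)$. The sum of the residues of $e^{vx}/\omega(x)^2$ is a divided difference of $e^{vx}$ of order $2M-1$. The mean value theorem for divided differences gives
$$\sum_t\frac{e^{vx_t}}{\omega'(x_t)^2}\Big(v-\frac{\omega''(x_t)}{\omega'(x_t)}\Big)=\frac{v^{2M-1}e^{v\zeta}}{(2M-1)!}$$
for some $\zeta$ between the extreme nodes. Consider the scalar softmax $F$ with weights proportional to $\omega'(x_t)^{-2}e^{hx_tz}$ and values $\omega''(x_t)/(h\omega'(x_t))$. Taking $v=hz$ shows that
$$z-F(z)=\frac{h^{2M-2}z^{2M-1}e^{hz\zeta}}{(2M-1)!\,\sum_t\omega'(x_t)^{-2}e^{hx_tz}}.\tag{6}$$

Now let $\omega$ be the monic Hermite polynomial of degree $M\ge2$ for the standard Gaussian. Its zeros are symmetric and satisfy $|x_t|\le2\sqrt M$ and $\omega''(x_t)/\omega'(x_t)=x_t$. Its Gauss weights $M!/\omega'(x_t)^2$ sum to one (Szegő, 1975). By Jensen's inequality, the sum in (6) is at least $1/M!$.

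For $U\ge8$, take $h=2\sqrt M/U$. The values are then at most $U$ in modulus. Since $(2M-1)!/M!\ge M^{M-1}$, we obtain, for $|z|\le1$,
$$|F(z)-z|\le(4/U^2)^{M-1}e^{4M/U}\le(4e/U^2)^{M-1}.$$

Use outer coordinates for $T$ and take the product of $R$ copies, adding their logits. The product softmax factorizes over the coordinates. Mapping its values affinely to the output space, with $U=V/C$, gives $M^R$ slots with norms at most $V$. For $V\ge V_0$, their error is at most $\frac12V^{-(M-1)}$.

Set $M=1+\lceil\Gamma\rceil$. Adding a large common constant to the logits makes the effect of the content token smaller than $\epsilon/2$. This proves the upper bound.

### C.2 Lower bound

**A direction that is not contracted.** There is $\xi\in L$ with
$$\gamma:=\min_{0\le t\le1}\|T\xi-tW^V\xi\|>0.$$
Otherwise, $T|_L$ would factor through $W^V|_L$ by a linear map having every nonzero vector of $W^VL$ as an eigenvector, with eigenvalue in $[0,1]$. That map would be scalar, so either the target would be a contraction or $r=0$.

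Take inner coordinates for $T$. Scale $\xi$ so that $\gamma\le1$ and $x(z)\pm\xi\in\mathcal K$. Below, $V_0$ is large in terms of these fixed data only. In particular, $\|\nu_t-Tx\|\le2V$.

We show that, for every integer $D\ge1$,
$$\epsilon\le V^{-28D}\quad\Longrightarrow\quad m\ge\binom{R+D}D.\tag{7}$$
Since $\binom{R+D}D\ge(D+1)^R/R!$, the choice $D=\lfloor\Gamma/28\rfloor$ then proves the theorem. The case $\Gamma<28$ is trivial. Put $n=4D$, so that $\epsilon\le V^{-7n}$.

**Differencing the residual.** Let
$$\delta g(x)=\tfrac12\big[g(x+\tfrac{\xi}{2n})-g(x-\tfrac{\xi}{2n})\big].$$
Let $\ell_t$ and $c_t$ be the hyperbolic sine and cosine of the constant $\lambda_t(x+\frac\xi{2n})-\lambda_t(x)$. Include the content token as $t=0$, with $\lambda_0=0$, $\ell_0=0$ and $c_0=1$. At a point $x=x(z)$, write $\mathbb E$ for the average under the attention weights $\pi_0,\dots,\pi_m$.

By (1), the function
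$$\mathcal R=-\Delta x+\sum_{t\ge1}e^{\lambda_t}(\nu_t-Tx)$$
has norm at most $\epsilon\sum_{t\ge0}e^{\lambda_t}$ on $\mathcal K$. Expanding $\delta^i$ binomially gives $\|\delta^i\mathcal R\|\le\epsilon\sum_{t\ge0}e^{\lambda_t}c_t^i$ for $1\le i\le2n$. By induction,
$$\delta^i\big[e^{\lambda_t}(\nu_t-Tx)\big]=e^{\lambda_t}\Big[\ell_t^i(\nu_t-Tx)-\frac i{2n}\ell_t^{i-1}c_tT\xi\Big].$$
Also $\delta(-\Delta x)=(W^V\xi-T\xi)/(2n)$, and its higher differences vanish. With the convention $0^0=1$, it follows that
$$\Big\|\mathbb E[\ell^i(\nu-Tx)]-\frac i{2n}\mathbb E[\ell^{i-1}c]\,T\xi+\mathbf 1_{i=1}\frac{\pi_0}{2n}W^V\xi\Big\|\le\epsilon\,\mathbb Ec^i.\tag{8}$$
The content token contributes nothing to the first average.

**Enough mass survives.** Put $J_l=\mathbb E\ell^{2l}$. Since $c^2=1+\ell^2$, the right side of (8) is at most $2^n\epsilon(1+J_n)$. We claim that
$$J_n\ge V^{-3n}.\tag{9}$$

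We may assume $J_n<1$. Apply (8) with $i=2l+1$, where $0\le l<n$, and use Cauchy–Schwarz:
$$\frac{(2l+1)\gamma}{2n}J_l\le2V\sqrt{J_lJ_{l+1}}+2^{n+1}\epsilon.\tag{10}$$
For $l=0$, this uses the definition of $\gamma$ and $\pi_0/\mathbb Ec\in[0,1]$. For $l\ge1$, it uses $\|T\xi\|\ge\gamma$ and $c\ge1$.

Define
$$\mu_l=\prod_{i=0}^{l-1}\Big(\frac{(2i+1)\gamma}{8nV}\Big)^2.$$
This sequence decreases for $l\le n$, and $n!\ge(n/e)^n$ gives $\mu_n\ge(\gamma/(8eV))^{2n}\ge V^{-3n}$. For $V\ge V_0$ we also have $2^{n+1}\epsilon\le\gamma V^{-3n}/(4n)$. Thus, if $J_l\ge\mu_l$, the last term of (10) is at most half its left side, and $J_{l+1}\ge\mu_{l+1}$ follows. Induction from $J_0=\mu_0=1$ proves (9).

**A softmax without the content token.** Keep the slots with $|\ell_t|\ge V^{-4}$, a set independent of $x$. Give them weights $\ell_t^{2n}e^{\lambda_t(x)}$ and values
$$\nu_t'=\nu_t-(c_t/\ell_t)T\xi,\qquad\|\nu'_t\|\le CV^4.$$
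In (8) with $i=2n$, the retained slots contribute $\sum\pi_t\ell_t^{2n}(\nu_t'-Tx)$. The discarded slots contribute a vector of norm at most $V^{5-8n}$. Their share of $J_n$ is at most $V^{-8n}\le J_n/2$.

The new softmax therefore approximates $Tx$ on the inner cube with error at most
$$\frac2{J_n}\big[2^n\epsilon(1+J_n)+V^{5-8n}\big]\le2^{n+2}V^{-4n}+2V^{5-5n}\le V^{-3n}=V^{-12D}.$$
Replacing its values by $G\nu_t'-z_0$ gives an approximation of $z$ with error $O(V^{-12D})$ and values $O(V^4)$.

If $m<\binom{R+D}D$, then Theorem 4 and $\binom{R+D}D\le(R+1)^D$ force this error to be at least
$$(R+1)^{-4D}\,326^{-2D}\,(CV^4)^{-2D}\ge V^{-9D}.$$
For $V\ge V_0$ this is a contradiction, which proves (7). ∎

## D Proof of Theorem 6

*Lower bounds.* The content token is a slot with constant value $v_0$. Subtract $v_0$ from all values and apply a left inverse of $B$. Theorem 4, with $M=m+1$, gives
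$$m+1<\binom{r+D}D\quad\Longrightarrow\quad\epsilon\ge c(1+V)^{-(2D-2)}.\tag{11}$$
Take $D=m+1$ for (a), $D=2$ for (b), and $D=j+1$ for (c).

*Upper bounds.* We construct softmax approximations $F$ of $z$ with values $\nu=O(1/h)$, and then use the prefix values $v_0+B\nu$. In (b) and (c), a large common logit intercept makes the content token negligible.

(a) Apply (6) to the $m$ nodes in (3), with $k=m$, together with the node $0$. Then $\omega''(0)=0$, so the node $0$ has zero slope and zero value. After a common rescaling of the weights, the content token supplies this term. The other $m$ terms form a prefix with error $O(h^{2m})$.

(b) Use logits $\pm hz_i$ and values $\pm re_i/h$. Then
$$F_i(z)=\frac{\sinh(hz_i)/h}{r^{-1}\sum_l\cosh(hz_l)}.$$
Both $\sinh(hz_i)/(hz_i)$ and the denominator lie in $[1,\cosh h]$. Hence $|F_i-z_i|\le\cosh h-1=O(h^2)$. With intercept $\beta$, the total error is at most
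$$\|B\|_{\rm op}\sqrt r\,\Big(\cosh h-1+\frac{\cosh h}{2re^\beta}\Big).$$
This also verifies the example of Section 6.

(c) For $p=2^s-1\ge2j+1$, there are $p$ unbiased, $(2j+1)$-wise independent signs on a uniform probability space of size $2(p+1)^j$ (Alon et al., 1986). The range in (c) is empty unless $r\ge3$. For such $r$, we obtain $jr$ signs $\sigma_{ik}$, with $1\le i\le r$ and $1\le k\le j$, on at most $2(2jr)^j$ points.

Choose $\alpha_1,\dots,\alpha_j$ solving the Vandermonde system
$$\sum_k\alpha_kk^{2l-1}=\mathbf 1_{l=1}\qquad(1\le l\le j).$$
Give each sample point one slot, with logit $h\sum_{i,k}k\sigma_{ik}z_i$ and $i$th value coordinate $h^{-1}\sum_k\alpha_k\sigma_{ik}$.

Through order $h^{2j}$, each Taylor term of the numerator and denominator of $hF_i$ involves at most $2j+1$ signs. These terms therefore agree with the fully independent case, so
$$hF_i(z)=\sum_k\alpha_k\tanh(khz_i)+O(h^{2j+1})=hz_i+O(h^{2j+1}).$$
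The error is $O(h^{2j})$, which proves (c).

This construction gives norm $O(\epsilon^{-1/(2j)})$ with $O_j(r^j)$ slots. By (11) with $D=j$, that norm requires $m\ge\binom{r+j}j-1$. This proves the last assertion. ∎
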